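\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Spectrum of the Gabber-Galil-Margulis Graphexon Operator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Zhang and Caines. On the zero-mean functions of the two-dimensional torus, the limit graphexon operator of the Gabber-Galil-Margulis expander graphs has purely absolutely continuous spectrum $[-\sqrt3/2,\sqrt3/2]$ and norm $\sqrt3/2$. An explicit three-to-one map of the nonzero frequencies writes the operator as $\frac{\sqrt3}{4}(S+S^*)$, where $S$ is a unilateral shift. A sine series then diagonalizes it. This gives the spectrum, the spectral type and the norm at once, and shows in addition that the spectral multiplicity is uniformly infinite.
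\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory \cite{LL,HMC} describes equilibria in large populations of agents coupled through an average state. When the agents occupy the nodes of a network, the average is taken by an operator attached to the network limit. Dense networks lead to graphon integral operators \cite{CH}. For bounded-degree expander graphs, Zhang and Caines \cite{ZC} obtain instead a graphexon operator $\mathcal G$, which is a finite average of measure-preserving transformations.

Their central example is the Gabber-Galil-Margulis sequence \cite{GG,HLW}. For it they prove that $\mathcal G$, restricted to zero-mean functions, has purely absolutely continuous spectrum $[-\sqrt3/2,\sqrt3/2]$ \cite[Theorem~2]{ZC}. In their linear-quadratic game, the endpoints of this interval fix the thresholds of Turing-type instability, and the spectral type rules out a stationary limiting pattern.

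The proof in \cite{ZC}, which is the only earlier proof of the full statement known to us, has four parts. The orbits of the frequency lattice are classified using Sanov's freeness theorem \cite{Sanov} and a study of stabilizers. Eigenvalues are excluded by a radial recursion. The norm is obtained from amenability, weak containment and Kesten's theorem \cite{Kesten}; see also \cite{PP} for this route to the norm. Finally, singular continuous spectrum is excluded by an edge surgery together with the scattering theory of Colin de Verdi\`ere and Truc \cite{CT}.

The contribution of this paper is to replace all four parts by one operator identity. We give every nonzero frequency exactly one parent and exactly three children among its four neighbors. The normalized sum over children is then an isometry $S$ with $\mathcal G=\frac{\sqrt3}{4}(S+S^*)$, and $S^{*k}$ multiplies the norm of each Fourier mode by $3^{-k/2}$. Hence $S$ is a shift, whose real part is diagonalized by sines. Beyond Fourier series, only basic facts about Hilbert spaces and multiplication operators are used.

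The ingredients have a history. Our sectors are the classical ping-pong sets for Sanov's matrices. The observation that most frequencies have one smaller and three larger neighbors appears in Boppana's analysis of these expanders \cite[Section~8]{HLW}, where the remaining frequencies form a separate case. Lee \cite{Lee}, following Linial and London, uses half-open quadrants to prove expansion for related generators. On rooted trees, the adjacency operator was diagonalized through the sum over children by Allard and Froese \cite{AF}, and treated as the real part of an isometry by Georgescu and Gol\'enia \cite{GeG}. Composition operators on directed graphs with a circuit are studied in \cite{BJJS}. What is added here is that, once ties are broken consistently, the isometry argument applies exactly to the whole frequency lattice, including its loops and cycles. No perturbation of a tree then has to be controlled.

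The remainder has three sections. Section~\ref{sec:limit} recalls the graphs and identifies their limit operator. Section~\ref{sec:spectrum} contains the entire proof of the spectral theorem, and Section~\ref{sec:conclusion} concludes.

\section{Finite Expander Graphs and Their Graphexon Limit}\label{sec:limit}

Let $\nu$ be Lebesgue measure on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Write $L^2=L^2(\mathbb T^2,\nu)$, and let $L^2_0$ be the subspace of functions with zero mean. Scalars are complex; this does not change the norm or the spectrum of a real operator. Put
\[
T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
T_2=\begin{pmatrix}1&0\\2&1\end{pmatrix},
\]
and $\Sigma\triangleq\{T_1,T_1^{-1},T_2,T_2^{-1}\}$.

\begin{definition}[Graphexon Operator \cite{ZC}]
For $f\in L^2$, let
\begin{equation}\label{eq:G}
[\mathcal Gf](x)\triangleq\frac14\sum_{T\in\Sigma}f(Tx).
\end{equation}
\end{definition}

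Each $T\in\Sigma$ preserves $\nu$, and $\Sigma$ is closed under inversion. Thus $\mathcal G$ is a self-adjoint contraction that leaves $L^2_0$ invariant.

The $N$th Gabber-Galil-Margulis graph has vertex set $V_N=(\mathbb Z/N\mathbb Z)^2$. Its edges are given by eight bijections $\sigma_{N,1},\dots,\sigma_{N,8}$, namely
\[
v\mapsto T_1v,\quad T_1v+(1,0),\quad T_2v,\quad T_2v+(0,1),
\]
and their inverses. Attach to $v\in V_N$ the cell $Q_v=v/N+[0,1/N)^2\subset\mathbb T^2$. The neighborhood average of the graph acts on $L^2$ by
\[
[\mathcal G_Nf](x)\triangleq\frac{N^2}{8}\sum_{k=1}^8\int_{Q_{\sigma_{N,k}(v)}}f\,d\nu,
\qquad x\in Q_v.
\]
The next statement is due to \cite{ZC}. We include its argument only to confirm that \eqref{eq:G} is the limit operator.

\begin{proposition}
For every $f\in L^2$, $\|\mathcal G_Nf-\mathcal Gf\|_{L^2}\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Each bijection has the form $v\mapsto Tv+b$ with $T\in\Sigma$ and $|b|\le1$, and each $T$ occurs twice. If $x\in Q_v$ and $z\in Q_{Tv+b}$, the distance from $z$ to $Tx$ is at most $(\sqrt2+1+\sqrt2\,\|T\|)/N$. Hence $\mathcal G_Nf\to\mathcal Gf$ uniformly when $f$ is continuous. Such $f$ are dense in $L^2$, and all the operators are contractions.
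\end{proof}

\section{Spectral Analysis on the Flat Torus}\label{sec:spectrum}

Two lemmas prepare the main theorem. The first is a computation with $2\times2$ matrices, and the second is a standard fact about isometries.

\subsection{A Three-to-One Map of the Frequencies}

Let $\Omega\triangleq\mathbb Z^2\setminus\{0\}$.

\begin{lemma}\label{lem:parent}
There is a map $p:\Omega\to\Omega$ with the following property. Every $n\in\Omega$ has exactly three preimages, and the list $(Tn)_{T\in\Sigma}$ consists, counting repetitions, of $p(n)$ and these three preimages.
\end{lemma}

\begin{proof}
For $n=(n_1,n_2)\in\Omega$ let $t(n)=n_1/n_2$, with $t(n)=-\infty$ if $n_2=0$. Partition $\Omega$ into the four sectors
\begin{align*}
D_{T_1^{-1}}&=\{t<-1\}, & D_{T_2^{-1}}&=\{-1\le t<0\},\\
D_{T_1}&=\{t\ge1\}, & D_{T_2}&=\{0\le t<1\}.
\end{align*}
We claim that, for all $T\in\Sigma$ and $n\in\Omega$,
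\begin{equation}\label{eq:pingpong}
Tn\in D_T\iff n\notin D_{T^{-1}}.
\end{equation}
For $T=T_1$ this follows from $t(T_1n)=t(n)+2$. For $T=T_2$ let $s(n)=n_2/n_1$, with $s(n)=+\infty$ if $n_1=0$. Then $D_{T_2}=\{s>1\}$ and $D_{T_2^{-1}}=\{s\le-1\}$, so the claim follows from $s(T_2n)=s(n)+2$. Replacing $n$ by $T^{-1}n$ in \eqref{eq:pingpong} and negating both sides gives the claim for the two inverses.

Define
\[
p(m)\triangleq T^{-1}m\qquad\text{for }m\in D_T.
\]
Fix $n$, and let $R$ be the unique element of $\Sigma$ with $n\in D_{R^{-1}}$. Then $p(n)=Rn$. The only possible preimage of $n$ in $D_T$ is $Tn$, and by \eqref{eq:pingpong} this point lies in $D_T$ exactly when $T\ne R$. So the preimages of $n$ are the three points $Tn$ with $T\ne R$. They are distinct because they lie in different sectors.
\end{proof}

\subsection{The Real Part of a Shift}

The following lemma is the Wold decomposition \cite{Halmos} followed by the sine transform, as in the treatment of trees in \cite{AF,GeG}.

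\begin{lemma}\label{lem:shift}
Let $S$ be an isometry of a Hilbert space $\mathcal H$ such that $S^{*k}f\to0$ for every $f\in\mathcal H$. Then $S+S^*$ is unitarily equivalent to the direct sum of $\dim\ker S^*$ copies of multiplication by $2\cos\theta$ on $L^2(0,\pi)$.
\end{lemma}

\begin{proof}
Let $(w_j)$ be an orthonormal basis of $\ker S^*$. Since $S^*S=I$ and $S^*w_j=0$, the vectors $S^kw_j$, $k\ge0$, are orthonormal. Suppose that $f$ is orthogonal to all of them. Then each $S^{*k}f$ lies in $(\ker S^*)^\perp=S\mathcal H$, on which $S^*$ preserves norms. Hence $\|f\|=\|S^{*k}f\|\to0$, and the vectors $S^kw_j$ form a basis of $\mathcal H$. In this basis,
\[
(S+S^*)S^kw_j=S^{k+1}w_j+S^{k-1}w_j,
\]
where the last term is absent for $k=0$. The orthonormal basis $\phi_k(\theta)=\sqrt{2/\pi}\,\sin((k+1)\theta)$, $k\ge0$, of $L^2(0,\pi)$ obeys the same recursion,
\[
2\cos\theta\,\phi_k=\phi_{k+1}+\phi_{k-1},\qquad\phi_{-1}=0.
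\]
The required unitary sends $S^kw_j$ to $\phi_k$ in the $j$th copy.
\end{proof}

\subsection{The Spectrum of the Graphexon Operator}

\begin{theorem}\label{thm:main}
The restriction of $\mathcal G$ to $L^2_0$ is unitarily equivalent to the direct sum of countably infinitely many copies of multiplication by $\frac{\sqrt3}{2}\cos\theta$ on $L^2(0,\pi)$. In particular, its spectrum is $[-\frac{\sqrt3}{2},\frac{\sqrt3}{2}]$ and is purely absolutely continuous, and its norm and spectral radius both equal $\frac{\sqrt3}{2}$.
\end{theorem}

\begin{proof}
Step 1. The characters $\chi_n(x)=\exp(2\pi i\,n\cdot x)$, $n\in\Omega$, form an orthonormal basis of $L^2_0$. We have $\chi_n(Tx)=\chi_{T^\top n}(x)$, and transposition permutes $\Sigma$. Lemma~\ref{lem:parent} therefore gives
\begin{equation}\label{eq:fourier}
4\mathcal G\chi_n=\sum_{T\in\Sigma}\chi_{Tn}
=\chi_{p(n)}+\sum_{p(m)=n}\chi_m.
\end{equation}

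Step 2. Define
\[
S\chi_n\triangleq\frac1{\sqrt3}\sum_{p(m)=n}\chi_m.
\]
The fibers of $p$ are disjoint and have three elements each. So these vectors are orthonormal, and $S$ extends to an isometry of $L^2_0$. Its adjoint is given by $S^*\chi_m=\chi_{p(m)}/\sqrt3$. Thus \eqref{eq:fourier} says that
\begin{equation}\label{eq:identity}
\mathcal G|_{L^2_0}=\frac{\sqrt3}{4}\,(S+S^*).
\end{equation}
Moreover, $\|S^{*k}\chi_m\|=3^{-k/2}\to0$. Since $\|S^{*k}\|\le1$, it follows by density that $S^{*k}f\to0$ for every $f\in L^2_0$. The kernel of $S^*$ contains $\chi_m-\chi_{m'}$ whenever $p(m)=p(m')$. There are infinitely many fibers, so its dimension is countably infinite. Lemma~\ref{lem:shift} and \eqref{eq:identity} now give the stated equivalence.

Step 3. Put $\rho=\sqrt3/2$. Multiplication by $\rho\cos\theta$ has spectrum $[-\rho,\rho]$ and norm $\rho$, and so does a direct sum of copies of it. The spectral measure of a vector $(g_j)$ in this sum assigns to a Borel set $B$ the mass
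\[
\int_{\{\theta:\ \rho\cos\theta\in B\}}\sum_j|g_j(\theta)|^2\,d\theta.
\]
This vanishes when $B$ is Lebesgue null, because $\theta\mapsto\rho\cos\theta$ is a diffeomorphism of $(0,\pi)$ onto $(-\rho,\rho)$. Hence the spectrum is purely absolutely continuous.
\end{proof}

\begin{remark}
The cycles that require the recursion and the surgery in \cite{ZC} appear here as periodic orbits of $p$. For example, $p$ fixes $(1,0)$, and
\[
(1,1)\mapsto(-1,1)\mapsto(-1,-1)\mapsto(1,-1)\mapsto(1,1).
\]
The half-open sectors direct each such cycle one way around, so its vertices also have one parent and three children. The decay of $S^{*k}\chi_m=3^{-k/2}\chi_{p^k(m)}$ comes from the scalar factor alone. For this reason the proof needs no information about the orbits of $p$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The spectral theorem of \cite{ZC} for the Gabber-Galil-Margulis graphexon operator follows in full from the identity \eqref{eq:identity}, which also determines the operator on $L^2_0$ up to unitary equivalence. The spectral interval and the spectral type used in the mean field game analysis of \cite{ZC} are thus available by elementary means. That analysis itself is not revisited here.

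The argument relies on the four transformations having equal weights. A natural next question is whether an equally direct diagonalization exists for unequal weights.

\end{document}
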